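# Long Randomly Initialized Filters Make FastICA Nearly Globally Optimal for FIR Mixtures With Same-Sign Kurtoses

Claude

*Autonomous unpublished manuscript*

*Abstract*—A convolutive mixture seen through filters of finite length is often an underdetermined instantaneous mixture, whose kurtosis may have spurious local maxima. We analyze the kurtotic FastICA algorithm and its differential version in this situation, with real signals, exact statistics and one random initialization. Consider any full-rank finite impulse response (FIR) mixture of order $Q$, with $P$ sensors and $N\ge P$ independent innovation processes whose kurtoses have the same sign. Let the filter length $L$ exceed $64PQ/\varepsilon^2$ and a large threshold which depends only on $N$ and $\varepsilon$. We prove that, with high probability, $O(\log\log L)$ iterations bring the scaled kurtosis within $\varepsilon$ of its supremum over all filters of all lengths. For square nonsingular mixtures the signs may be arbitrary. A length of order $PQ/\varepsilon$, above such a threshold, then extracts one innovation with interference at most $\varepsilon$, even if the channel has zeros on the unit circle. Both results follow from a theorem on large underdetermined instantaneous mixtures which assumes neither incoherence nor randomness of the mixing matrix.

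## I. INTRODUCTION

Blind source separation (BSS) seeks unknown independent signals from observations of their mixtures. In the convolutive case, the $P$ observations are

$$\mathbf x(t)=\sum_{j=0}^{Q}\mathbf H(j)\,\mathbf s(t-j)+\mathbf e(t)\tag{1}$$

where $\mathbf s(t)$ contains the innovations of $N$ sources of interest and $\mathbf e(t)$ is noise. A standard approach applies a filter of length $L$ to each observation and maximizes the absolute kurtosis of the sum of their outputs. FastICA [2], its convolutive version [3] and the super-exponential algorithm [4] do so with the same parameter-free iteration.

Thomas, Deville and Hosseini [1] made this iteration insensitive to stationary noise by taking differences of statistics between two times. Their convergence proof rewrites (1) as an instantaneous mixture with $PL$ observations and $N(L+Q)$ sources, and it requires

$$PL\ge N(L+Q).\tag{2}$$

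If $Q\ge1$ and $N\ge P$, no length satisfies (2). For $N=P$, it is argued in [1, Sec. III-E and footnote 7] that the defect is negligible when the two sides of (2) have a ratio close to 1, and the effect is then set aside. This leaves two questions. Does the algorithm succeed for every nearly square mixture? What does it find when $N>P$, so that the ratio never approaches 1?

The absence of spurious maxima is classical for doubly infinite filters and invertible channels [5], but finite filters do have such maxima [6]. For finite filters, the known results describe stationary points and prove monotone convergence to one of them [7]–[9], or assume a good initial filter [10]. The iteration is also the tensor power method. Its published analyses for nonorthogonal components use an informative start [11], or a random start with fewer components than dimensions, these being random or incoherent [12]. Qu *et al.* [13] obtain a benign landscape for incoherent equal-norm tight frames of redundancy below about 3, and a local result for incoherent convolutive dictionaries. For very overcomplete random tensors, a random start is provably slow [14]. To our knowledge, no earlier result bounds the final quality of a random start for arbitrary underdetermined mixtures.

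We answer both questions for long filters and exact statistics, the second one for kurtoses of the same sign. Spurious maxima are allowed. We show that a random initial vector breaks into many nearly independent small pieces, which compete until only one remains. In a convolutive mixture, the best solution is present at many delays, and this makes a nearly optimal piece win. Competition between coordinates is familiar in the orthogonal case [2], and the influence of the number of competitors is noted in [12]. Here the competitors are not given in advance, and they have to be constructed for an arbitrary matrix.

Section II treats instantaneous mixtures and contains the main proof. Section III treats convolutive mixtures, including the extraction of all sources. Section IV concludes. Three lemmas are proved in the appendices.

## II. LINEAR INSTANTANEOUS MIXTURES

### A. Mixture Model and Criterion

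Let $\mathbf x(t)=\mathbf A\mathbf s(t)+\mathbf e(t)$, where $\mathbf A$ is a $d\times n$ matrix of rank $d$. All signals are real and zero-mean, with finite fourth moments. The sources are mutually independent. The noise is independent of them and has the same law at two times $t_1$ and $t_2$. As in [1], the differential version of a statistic is its value at $t_2$ minus its value at $t_1$. The differential powers of the sources are assumed positive and are scaled to 1. Their differential kurtoses $\kappa_i$ are not all zero.

The differential correlation matrix of $\mathbf x$ is $\mathbf A\mathbf A^T$. Differential sphering yields $\mathbf z=(\mathbf A\mathbf A^T)^{-1/2}\mathbf x$, whose mixing columns $a_i$ satisfy $\sum_i a_ia_i^T=I$. The output $w^T\mathbf z$ has differential power $\|w\|^2$ and differential kurtosis

$$f(w)=\sum_{i=1}^n\kappa_i\langle a_i,w\rangle^4.\tag{3}$$

The algorithm [1, (28)–(29)] is

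$$w\leftarrow \frac{F(w)}{\|F(w)\|},\qquad F(w)=\sum_{i=1}^n\kappa_i\langle a_i,w\rangle^3a_i.\tag{4}$$

Ordinary FastICA on noiseless data has the same form. We divide all $\kappa_i$ by $\max_i|\kappa_i|$, which leaves (4) unchanged. For a unit vector $w$, we define the *interference* as $1-\max_i\langle a_i,w\rangle^2$. It is the share of differential power not due to the dominant source, and it is at most $1-|f(w)|$.

The initial vector is uniform on the sphere. We say that a property of $w$ is **reached** if the following holds for each integer $K$ with

$$3\log\log n\le K\le(\log n)^{1/5}.\tag{5}$$

With probability at least $1-2^{-K}$, the property is true at every iteration $k>3K$.

### B. Summary of Results

**Theorem 1.** *There is an absolute constant $C_0$ and, for every $\varepsilon\in(0,1)$, a number $n_0(\varepsilon)$ with the following property. Let $n\ge\max(d,n_0)$, $\sum_i a_ia_i^T\preceq I$ and $|\kappa_i|\le1$. Suppose that unit vectors $u^1,\dots,u^r$ satisfy*

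$$\sum_{m=1}^r\langle u^m,w\rangle^2\le b\|w\|^2\ \ \forall w,\qquad \sum_i|\kappa_i|\langle a_i,u^m\rangle^4\ge\lambda>0\ \ \forall m,\tag{6}$$

*and put*

$$\gamma=\lambda\,\frac{\log(r/b)}{\log n}.\tag{7}$$

*(a) If the nonzero $\kappa_i$ have the same sign, then $|f(w)|\ge\gamma-\varepsilon$ is reached.*

*(b) For arbitrary signs, if $\gamma\ge1-\varepsilon$, then $|f(w)|\ge1-C_0\varepsilon$ is reached.*

The logarithmic ratio in (7) is necessary. Take orthonormal $a_i$, of which $n^\beta$ have kurtosis 1 and the others have kurtosis $\beta'\in(\beta,1)$. The iteration selects the index which maximizes $\kappa_i\langle a_i,w_0\rangle^2$ [1, (43)]. With probability tending to 1, this index lies in the second group. The final value is then $\beta'$, which may be arbitrarily close to the value $\gamma=\beta$ given by the first group.

**Corollary 1.** *In the model of Section II-A, let the nonzero kurtoses have the same sign. If $n$ is large in terms of $\varepsilon$ alone, then*

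$$|f(w)|\ge(d/n)^2\min_i|\kappa_i|-\varepsilon$$

*is reached, for every mixing matrix.*

*Proof.* Let $\bar\lambda$ be the mean of the numbers $|\kappa_i|\|a_i\|^4$. It is at least $(d/n)^2\min_i|\kappa_i|$, and we may assume that it exceeds $\varepsilon$. At least $\varepsilon n/3$ of these numbers are at least $\bar\lambda-\varepsilon/3$. The corresponding vectors $a_i/\|a_i\|$ satisfy (6) with $b=2/\varepsilon$. Apply Theorem 1(a) with $\varepsilon/3$. ∎

For equal kurtoses, no linear extractor has a better asymptotic guarantee. Indeed, let the Gram matrix $\Pi$ of the $a_i$ be a uniformly random projector of rank $d$. The entries of $\Pi-(d/n)I$ tend uniformly to zero in probability. Interpolating between its $\ell^1\to\ell^\infty$ and $\ell^2\to\ell^2$ norms gives $\max f=\|\Pi\|_{4/3\to4}^2\le(d/n+o(1))^2$.

### C. Convergence Proof

We now prove Theorem 1. Replace $a_i$ by $|\kappa_i|^{1/4}a_i$ and $\kappa_i$ by a sign $\sigma_i=\pm1$.

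- In case (a), we may assume that all $\sigma_i=1$ and that $\gamma\ge\gamma_0:=\varepsilon$.
- In case (b), we put $\gamma_0=1/2$ and $\delta=\varepsilon$. Only small $\varepsilon$ need be considered, since $C_0$ can be increased.

In both cases we show that $|f|\ge\gamma-O(\delta)$ is reached. Note that $\gamma\le\lambda\le1$, because $r\le bd$.

The parameters are chosen in this order: $\delta$ is small in terms of $\gamma_0$, then $\eta$ is small in terms of $\gamma_0$ and $\delta$, then $n$ is large. Constants in $O(\cdot)$ depend only on $\gamma_0$. Constants denoted $C$ depend only on $\gamma_0$ and $\delta$. With $\eta_k=\eta^{(k+2)/4}$, we thus have

$$C^{k+1}\eta_k^2\le\eta_{k+1},\qquad\sum_{k\ge0}C^{k+1}\eta_k\le\delta.\tag{8}$$

Let $M$ be the matrix with rows $a_i^T$, so that $\|M\|\le1$. Put $\Pi=MM^T$ and $W_{jl}=\Pi_{jl}^2$. The matrix $W$ is symmetric and its row sums are at most 1. Powers and products of vectors are taken entrywise. For a set $U$ of indices, $M_U$, $f_U$ and $F_U$ are obtained by keeping only the indices in $U$. Put

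$$g_U(h)=\|M_Uh\|_4^4,\qquad\lambda_U=\max_{\|u\|=1}g_U(u).$$

Hölder's inequality gives, for any signs,

$$\|F_U(h)\|\le g_U(h)^{3/4}\lambda_U^{1/4}\le\lambda_U\|h\|^3,\qquad g_U(h)\le\|M_Uh\|_\infty^2\|h\|^2.\tag{9}$$

The following lemma is proved in Appendix A.

**Lemma 1.** *(i) Suppose that $\|h_{k+1}-F_U(h_k)\|\le\epsilon_k\|h_k\|^3$ with $\sum_k\epsilon_k\le\delta$. Put $u_k=h_k/\|h_k\|$ and assume $g_U(u_0)\ge\gamma-O(\delta)$. Then, for all $k$, both $|f_U(u_k)|$ and $\|h_{k+1}\|/\|h_k\|^3$ are at least $g_U(u_0)-O(\delta)$.*

*(ii) Let $\lambda_U\ge\gamma_0/2$, $\|u\|=1$ and $|f_U(u)|\ge\lambda_U-O(\delta)$. Put $J=F_U'(u)/(3\|F_U(u)\|)$. Then $u'=Ju=F_U(u)/\|F_U(u)\|$ equals $\pm u+O(\sqrt\delta)$. Every unit vector $\xi\perp u$ satisfies $\|J\xi\|\le1/2$ and $\langle J\xi,u'\rangle=O(\sqrt\delta)$.*

**Step 1) A graph on the sources.** Let $S_m=\{l:\langle a_l,u^m\rangle^2\ge\delta\}$. Then $|S_m|\le1/\delta$ and $\lambda_{S_m}\ge\lambda-\delta$. By (6), each index lies in at most $b/\delta$ of these sets. We can therefore select at least $r\delta^2/b$ of them which are pairwise disjoint.

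Put $\theta=e^{-K^4}$ and $\overline W=\sum_{k=1}^{2K}W^k$. Join distinct indices $j,l$ if $\overline W_{jl}\ge\theta$ or if they lie in the same selected set. Distinct nonadjacent indices have $|\Pi_{jl}|\le\sqrt\theta$. The degrees are at most $2K/\theta+1/\delta$, so that by (5) a ball of fixed radius has $n^{o(1)}$ elements.

Let $R=\lceil6/\eta^2\rceil$. Denote by $B_i$ and $V_i$ the balls of center $i$ and radii $R$ and $2R$. Number the indices so that $\lambda_i:=\lambda_{B_i}$ is nonincreasing, and define

$$\tau_i=\sqrt{\log i/\log n},\qquad\Gamma=\max_i\lambda_i\tau_i^2.$$

Let $i_*$ attain this maximum, and put $\tau_*=\tau_{i_*}$. An index of a selected set has $\lambda_i\ge\lambda-\delta$. Hence $\Gamma\ge\gamma-2\delta$.

**Step 2) Good initial points.** Draw $\omega\sim\mathcal N(0,I/(2\log n))$ and put

$$w_0=\omega,\qquad w_{k+1}=F(w_k),\qquad v_k=Mw_k.$$

The directions of the $w_k$ are the iterates of (4), and $v_{k+1}=\Pi\sigma v_k^3$. The elements of $Z=\{l:|v_{0,l}|>2\eta\}$ are called *seeds*.

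Let $h^U$ be the vector of least norm such that $\|M_U(\omega-h^U)\|_\infty\le\eta$. The projection inequality for convex sets gives

$$\|h^V-h^U\|^2\le\|h^V\|^2-\|h^U\|^2\quad\text{if }U\subset V.\tag{10}$$

Let $\mathcal D=\{2^m:m\in\mathbb Z,\ |m|\le e^{K^2}\}$. Let $\mathcal U$ consist of the empty set, the full set, the singletons, and the unions of at most $2/\eta^2$ balls of radius 1 whose centers lie in a common $B_i$. We call $\omega$ *good* if the following four conditions hold.

- (G1) $\|h^{V_i}\|\le\tau_i+\delta^2$ for all $i$.
- (G2) For each $j$, the sum of $\overline W_{jl}$ over the seeds $l\ne j$ not adjacent to $j$ is at most $9\theta/\eta^2$.
- (G3) For some $i\le i_*$, a unit maximizer $u$ of $g_{B_i}$ has $\langle u,\omega\rangle\ge\tau_*-\delta^2$.
- (G4) Let $k\le3K$, $U\in\mathcal U$ and $s,t,\mu_0,\dots,\mu_{k-1}\in\mathcal D$, with $\|v_m\|_\infty\le\mu_m$ for $m<k$. Let $y$ be $v_k$ with its entries in $U$ clipped to $[-s,s]$. Then, for all $j$,
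$$\sum_lW_{jl}y_l^4\le t^2\quad\Longrightarrow\quad|(\Pi\sigma y^3)_j|\le9t\prod_{m<k}3\mu_m^2.$$

**Lemma 2.** *With probability at least $1-2^{-K-1}$, all points within distance $1/\log n$ of $\omega$ are good.*

This is proved in Appendix B. In Steps 3)–5), $\omega$ is any good point.

**Step 3) Cells.** Keep only the edges which have a seed as an endpoint. The connected components of this subgraph, called *cells*, partition the indices.

Each seed $l\in V_i$ has $|\langle a_l,h^{V_i}\rangle|>\eta$. By (G1), $V_i$ therefore contains at most $2/\eta^2$ seeds. A simple path with $R$ edges in a cell contains at least $R/2$ seeds. Hence the cell of $i$ lies in $B_i$, and all cells belong to $\mathcal U$. A seed is adjacent to no index outside its cell.

For a cell $U$, write $h_0=h^U$, $u_0=h_0/\|h_0\|$ and $E_U=g_U(u_0)\|h_0\|^2$, with $E_U=0$ if $h_0=0$. For every $j\in U$, (G1) gives

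$$E_U\le\lambda_U\|h_0\|^2\le\lambda_j\|h_0\|^2\le\lambda_j\|h^{V_j}\|^2\le\Gamma+\delta.\tag{11}$$

We call $U$ *efficient* if $E_U\ge\Gamma-O(\delta)$. As $\|h_0\|\le1+\delta^2$, it then follows from (10) and (11) that $\|h_0\|^2$ and $g_U(u_0)$ are at least $\Gamma-O(\delta)$, and that

$$g_U(u_0)\ge\lambda_U-O(\delta),\qquad\|h^{V_j}-h_0\|=O(\sqrt\delta)\quad\forall j\in U.\tag{12}$$

We now show that an efficient cell exists. Take $i$ and $u$ from (G3), and put $p=Mu$. Since $u$ is a maximizer,

$$\lambda_iu=\sum_{l\in B_i}p_l^3a_l,\qquad\sum_l|p_l|^3\le1,\qquad\lambda_i\ge\lambda_{i_*}\ge\Gamma.\tag{13}$$

Thus $\langle u,h^{V_i}\rangle\ge\tau_*-\delta^2-\eta/\lambda_i\ge\tau_*-2\delta^2$. Together with (G1), this yields $h^{V_i}=\tau_*u+O(\delta)$. It follows that $v_{0,l}=\tau_*p_l+O(\delta)$ on $V_i$.

The nonseeds of $B_i$ therefore have $p_l=O(\delta)$, and they contribute a vector of norm $O(\delta^2)$ to the first sum in (13). Seeds of distinct cells are nonadjacent. Taking squared norms in (13) and using (9), we get

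$$\lambda_i^2\le\lambda_i^{1/2}\sum_Ug_{U\cap B_i}(u)^{3/2}+O(\delta)\le\lambda_i^{3/2}\max_Ug_{U\cap B_i}(u)^{1/2}+O(\delta).$$

So some cell $U$ which meets $B_i$ has $g_U(u)\ge\lambda_i-O(\delta)$. This cell lies in $V_i$. Hence $\|h^U\|\le\tau_*+\delta^2$ and $\|M_U(h^U-\tau_*u)\|_\infty=O(\delta)$. Since $M_Uh^U$ and $M_Uu$ have bounded Euclidean norms, $g_U(h^U)=\tau_*^4g_U(u)+O(\delta)$. We conclude that $E_U\ge\lambda_i\tau_*^2-O(\delta)\ge\Gamma-O(\delta)$.

**Step 4) Competition between cells.** Suppose that each cell $U$ carries vectors $h_k^U$, for $0\le k\le k'$, with $h_0^U=h^U$. We omit the superscript when possible. Put $m_k=\max_U\|h_k^U\|$ and $\chi_k=\|h_k\|/m_k$. Assume that, for all cells and all $k<k'$,

$$\|h_{k+1}-F_U(h_k)\|\le32\eta_km_k\|h_k\|^2.\tag{14}$$

In particular, $\|h_{k+1}\|\le2m_k\|h_k\|^2$. Let $\zeta=\gamma_0^4/1024$ and $k_0=\lceil\log_3(1/\delta)\rceil$. We say that a cell *leads* at a time $k\ge k_0$ if $\chi_k\ge\zeta$.

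**Lemma 3.** *For $k<k'$, we have $m_k^3/C\le m_{k+1}\le2m_k^3$, and*

$$\chi_{k+1}\le(4/\gamma_0)\chi_k^2\quad\text{if }k\ge k_0.\tag{15}$$

*A cell which leads at a time $k\le k'$ is efficient and has $\chi_j\ge1/C$ for all $j\le k$.*

*Proof.* For $k\le k_0$, (14) gives $\|h_k-F_U^k(h_0)\|\le C\sqrt\eta$, where $F_U^k$ is the $k$th iterate of $F_U$. Apply Lemma 1(i) to the exact orbit of the efficient cell of Step 3). This gives

$$m_k\ge\tfrac12(\Gamma-O(\delta))^{3^k/2},\qquad k\le k_0.\tag{16}$$

The bounds on $m_{k+1}$ follow for $k<k_0$. For these $k$, we also obtain $\chi_{k+1}\le C\chi_k$.

Put $G=\Gamma+\delta$. By (9) and (11), every cell has $\|F_U(h_0)\|\le E_U^{3/4}G^{1/4}\|h_0\|$. Using $\|F_U(h)\|\le\lambda_U\|h\|^3$ at the later steps, we find

$$\|F_U^{k_0}(h_0)\|\le G^{-1/2}\|h_0\|\,(E_UG)^{3^{k_0}/4}.$$

If the cell leads at $k_0$, the left side is at least $\zeta m_{k_0}/2$. Compare with (16) and raise to the power $4/3^{k_0}\le4\delta$. This gives $E_U\ge\Gamma-O(\delta)$.

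We proceed by induction for $k\ge k_0$. By (15) at the earlier times, a cell which leads at $k$ leads at all times from $k_0$ to $k$. It is therefore efficient, with $\chi_j\ge1/C$ for all $j\le k$. By (14), its sequence satisfies Lemma 1(i) with $\epsilon_j=C\eta_j$, up to and including step $k$. Applying this to the cell which attains $m_k$ gives $m_{k+1}\ge(\gamma_0/2)m_k^3$. This implies (15) at time $k$. ∎

**Step 5) The cells describe the true orbit.** We construct vectors which obey (14) and satisfy, for all $k\le2K$, all cells $U$ and all $j$,

$$\|M_U(w_k-h_k^U)\|_\infty\le\eta_km_k,\tag{17}$$

$$v_{k,j}^2\le m_k^2\left[\eta_k^2+e^{(k+1)K^2}(W^k\mathbf 1_Z)_j\right].\tag{18}$$

Both hold at $k=0$, since $m_0^2\ge\gamma_0/2$. Suppose that the construction is done up to a time $k<2K$.

Choose a power of two $s\in[2\eta_km_k,4\eta_km_k)$. Let $y$ be $v_k$ with its entries in $U$ clipped at $s$, and define

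$$h_{k+1}^U=M^T\sigma(v_k^3-y^3).\tag{19}$$

For real numbers with $|v-p|\le s/2$, we have

$$|v^3-\operatorname{clip}_s(v)^3-p^3|\le8sp^2.\tag{20}$$

Indeed, if $|p|\le s/2$, the left side is $|p|^3$. Otherwise, $|v^3-p^3|\le7sp^2/2$ and $s^3\le4sp^2$. Applying (20) with $p=M_Uh_k$ proves (14). Lemma 3 is thus available up to time $k+1$.

By (17), $\|v_j\|_\infty\le2m_j$ for $j\le k$. Choose powers of two $\mu_j\in[2m_j,4m_j)$. As $m_j^2\le Cm_{j+1}/m_j$,

$$\prod_{j<k}3\mu_j^2\le C^{k+1}m_k.\tag{21}$$

Moreover, $|\log m_j|\le C3^j$, so that all powers of two used here lie in $\mathcal D$. Condition (G4) now gives, both for our vector $y$ and for $y=v_k$,

$$(\Pi\sigma y^3)_j^2\le C^{k+1}m_k^2\Big[\eta_k^4m_k^4+\sum_lW_{jl}y_l^4\Big].\tag{22}$$

Consider which of the two terms in (18) is the larger, and use $|v_{k,l}|\le2m_k$. This yields

$$v_{k,l}^4\le m_k^4\left[4\eta_k^4+8e^{(k+1)K^2}(W^k\mathbf 1_Z)_l\right].\tag{23}$$

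Insert (23) in (22) with $y=v_k$. By (8) and $C^{k+1}\le e^{K^2}$, we obtain (18) at time $k+1$.

Next, let $j\in U$. Condition (G2) gives

$$\sum_{l\notin U}W_{jl}(W^k\mathbf 1_Z)_l\le(W^{k+1}\mathbf 1_{Z\setminus U})_j+\max_{l\notin U}(W^k\mathbf 1_{Z\cap U})_l\le18\theta/\eta^2.$$

Since $\theta=e^{-K^4}$, it follows from (23) that

$$\sum_{l\notin U}W_{jl}v_{k,l}^4\le5\eta_k^4m_k^4,\qquad j\in U.\tag{24}$$

The clipped entries add at most $s^4$ to this sum. Finally, $M(w_{k+1}-h_{k+1}^U)=\Pi\sigma y^3$. Hence (22) and (8) prove (17) at time $k+1$.

**Step 6) Ties are unlikely.** The following lemma is proved in Appendix C.

**Lemma 4.** *Let $\omega$ be good and $|v_{K,j}|\ge2\zeta m_K$. Then the cell $U$ of $j$ leads at time $K$, and*

$$3^{-K}\nabla_\omega\log|v_{K,j}|=h^U/\|h^U\|^2+O(\sqrt\delta).$$

Call a seed $i$ *strong* if $|v_{0,i}|\ge\gamma_0/2$. By (9), every efficient cell contains a strong seed. Let $i$ be any strong seed, and let $U$ lead at time $K$. There are two cases.

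- If $i\in U$, then $U\subset V_i$ and $\langle a_i,h^U\rangle=v_{0,i}+O(\eta)$.
- If $i\notin U$, then $\langle a_i,h^U\rangle=O(\sqrt\delta)$ and $U\cap V_i=\emptyset$.

To justify the second case, note that $i$ has no neighbor in $U$, so that $|\langle a_i,F_U(u_0)\rangle|\le\sqrt\theta$. The first claim then follows from (12) and Lemma 1. If some $j\in U$ belonged to $V_i$, then $i\in V_j$, and (12) would give $v_{0,i}=O(\sqrt\delta)$. This is impossible for a strong seed.

Define the following function of $\omega$, which does not refer to the cells:

$$\Phi_i(\omega)=\log\max_{j\in V_i}|v_{K,j}|-\log\max_{j\notin V_i}|v_{K,j}|.$$

Put $\zeta_1=\gamma_0^2/16$ and $\Lambda=\log(2/\zeta_1)$. By (9), (17) and Lemma 1(i), a cell with $\chi_K\ge\gamma_0/8$ contains an index with $|v_{K,j}|\ge\zeta_1m_K$.

Suppose that $\omega$ is good, $i$ is strong and $|\Phi_i|\le\Lambda$. Then both maxima in $\Phi_i$ are at least $e^{-\Lambda}\zeta_1m_K=2\zeta m_K$. Let $\varsigma$ be the sign of $v_{0,i}$. Lemma 4 and the two cases above show that both one-sided derivatives of $\Phi_i$ along $\varsigma a_i$ satisfy

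$$\partial_{\varsigma a_i}\Phi_i\ge3^K\gamma_0/4.\tag{25}$$

We say that there is a *tie* if two cells have $\chi_K\ge\gamma_0/8$. Take a strong seed $i$ in one of them. That cell lies inside $V_i$ and the other lies outside, so that $|\Phi_i|\le\Lambda$. On the event of Lemma 2, a tie therefore places $\omega$ in one of the sets

$$\mathcal T_{i,\varsigma}=\{\omega:\ \text{the event of Lemma 2 holds},\ \varsigma\langle a_i,\omega\rangle\ge\gamma_0/2,\ |\Phi_i(\omega)|\le\Lambda\}.$$

Put $t_0=9\Lambda3^{-K}/\gamma_0$. For $\omega\in\mathcal T_{i,\varsigma}$, (25) implies that $\Phi_i(\omega+t\varsigma a_i)>\Lambda$ whenever $t_0\le t\le1/\log n$. Consider the translates $\mathcal T_{i,\varsigma}+qt_0\varsigma a_i$ for the integers $1\le q\le q_0=\lfloor1/(t_0\log n)\rfloor$. They have three properties.

1. For fixed $(i,\varsigma)$ they are disjoint, by the inequality just obtained.
2. Each has probability at least $e^{-5}\Pr(\mathcal T_{i,\varsigma})$. Indeed, the density of $\omega$ is proportional to $n^{-\|\omega\|^2}$, and $|\langle a_i,\omega\rangle|\le2$ by (G1).
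3. A point lies in translates for at most $2/\eta^2$ pairs $(i,\varsigma)$. Indeed, such a point is good and has $\Phi_i>0$. Hence $i$ is one of its seeds in $V_j$, where $j$ maximizes $|v_{K,j}|$, and $\varsigma$ is determined by $i$.

It follows that

$$\sum_{i,\varsigma}\Pr(\mathcal T_{i,\varsigma})\le\frac{2e^5}{\eta^2q_0}=O(\eta^{-2}3^{-K}\log n)\le2^{-K-1},$$

where we used (5) and $3\log(3/2)>1$. Thus, with probability at least $1-2^{-K}$, the point $\omega$ is good and there is no tie. We assume this from now on.

**Step 7) The winning cell takes over.** By (15), all cells but one have $\chi_{2K}\le2^{-2^K}\le\eta_{2K}$. The remaining cell $U$ attains $m_{2K}$, so that $g_U(u_{2K})\ge\gamma-O(\delta)$ by Lemmas 3 and 1. Let $p_{2K}$ be $M_Uh_{2K}^U$ extended by zeros. By (17), the bound

$$\|v_k-p_k\|_\infty\le\beta_k\|h_k\|\tag{26}$$

holds for $k=2K$, with $\beta_{2K}=2\eta_{2K}$.

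For $2K\le k<3K$, continue the single sequence $h_k$ by (19). Now clip *all* entries, at a power of two $s\in[2\beta_k\|h_k\|,4\beta_k\|h_k\|)$, and put $p_{k+1}=Mh_{k+1}$. By (20),

$$\|h_{k+1}-M^T\sigma p_k^3\|\le32\beta_k\|h_k\|^3.$$

The vector $M^T\sigma p_k^3$ equals $F_U(h_k)$ at the first step and $F(h_k)$ afterwards. Apply Lemma 1(i) with $U$ for the first step, and with the full set for the others. It gives $\|h_{k+1}\|\ge(\gamma_0/2)\|h_k\|^3$, so that (21) persists with $m_k=\|h_k\|$.

Condition (G4), with $t=s^2$, then yields (26) at time $k+1$, with $\beta_{k+1}=C^K\beta_k^2$. All scales remain in $\mathcal D$. Since $C^K\beta_{2K}\le1/2$, the $\beta_k$ decrease at least geometrically, as Lemma 1 requires, and $\beta_{3K}\le2^{-2^K}\le1/n$.

Consequently, $\|M(w_{3K}-h_{3K})\|\le n^{-1/2}\|h_{3K}\|$, and

$$\|w_{3K+1}-F(h_{3K})\|\le7n^{-1/2}\|h_{3K}\|^3.$$

Lemma 1(i) therefore applies to the sequence $h_{2K+1},\dots,h_{3K},w_{3K+1},w_{3K+2},\dots$. It gives $|f(w_k/\|w_k\|)|\ge\gamma-O(\delta)$ for all $k>3K$. This proves Theorem 1. ∎

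## III. CONVOLUTIVE MIXTURES

### A. Mixture Model and Goal

We return to (1), with $N\ge P$. As in [1], the innovations are mutually and temporally independent. Each is identically distributed within a window around $t_1$, and within a window around $t_2$, these windows covering all lags that we use. Its differential power is positive and is scaled to 1. The differential kurtoses are scaled so that $\max_q|\kappa_q|=1$. The noise is stationary and independent of the innovations.

Our only assumption on the channel is that $\sum_j\mathbf H(j)z^{-j}$ has rank $P$ for some $z$.

Put $T=L+Q$. Stacking $L$ consecutive observations gives the model of Section II-A, with $d=PL$ and $n=NT$. Its matrix has full row rank, since no nonzero FIR filter annihilates the channel. Iteration (4) is then the C-DFICA algorithm [1, (70)–(71)], started at random.

Let $f^*$ be the supremum of $|f|$ over the filters of *all* lengths whose output has unit differential power. Our goal is to approach $f^*$.

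### B. Summary of Results

Below, $\varepsilon\in(0,1)$. The threshold $L_0=L_0(N,\varepsilon)$ depends neither on $Q$ nor on the channel.

**Theorem 2.** *Let the nonzero kurtoses have the same sign. If $L\ge\max(L_0,64PQ/\varepsilon^2)$, then $|f(w)|\ge f^*-\varepsilon$ is reached.*

**Theorem 3.** *Let $N=P$, with kurtoses of arbitrary signs. If $L\ge\max(L_0,8C_0PQ/\varepsilon)$, then an interference of at most $\varepsilon$ is reached.*

The interference includes both the other sources and the other delays of the extracted source.

The random start matters in Theorem 2. Take $x_1=s_1$ and $x_2=2(s_2+s_3)$, with equal kurtoses, so that $f^*=1$. The unit-filter initialization [1, (56)] has the global response $(1,2,2)$. For every $L$, the iteration cubes these entries and converges to a spurious maximum of value $1/2$.

The order $Q/\varepsilon$ in Theorem 3 cannot be improved by any linear method. For the scalar channel $1-z^{-Q}$, a global response sums to zero on each residue class modulo $Q$. Such a class has at most $\lceil T/Q\rceil$ elements. By the Cauchy–Schwarz inequality, the interference is then at least $Q/(L+2Q)$.

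To extract all the sources of a square mixture, we use the following orthogonal deflation, in place of the Wiener subtraction of [1]. Given $\kappa_0>0$, set $\varepsilon_P=\varepsilon$ and $\sqrt{\varepsilon_p}=\kappa_0\varepsilon_{p+1}/(80P)$. The first output is obtained with $3K+1$ iterations of (4). Once $p$ outputs are available, proceed as follows.

Step 1) For $m\le p$ and $|t|<T$, compute the differential correlation vector $c_{m,t}$ between $\mathbf z$ and the $m$th output delayed by $t$.

Step 2) Project $\mathbf z$ on the span of the eigenvectors of $\sum_{m,t}c_{m,t}c_{m,t}^T$ whose eigenvalues are at most $\sqrt{\varepsilon_p}$.

Step 3) Run $3K+1$ iterations of (4) in this subspace, from a new random start.

**Theorem 4.** *Let $N=P$, and let the kurtoses have the same sign, with $|\kappa_q|\ge\kappa_0$. Suppose that $L\ge C_1(Q+1)$, for a constant $C_1$ depending only on $P$, $\kappa_0$ and $\varepsilon$, and that $K$ satisfies (5). Then, with probability at least $1-P2^{-K}$, the $P$ outputs extract $P$ distinct innovations, each with interference at most $\varepsilon$.*

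### C. Convergence Proofs

*Proof of Theorem 2.* We may assume that all $\kappa_q\ge0$ and that $f^*\ge\varepsilon$. We identify a filter with its global response, which is a sequence indexed by pairs (source, delay). The responses of the filters of length $L$ form a space $\mathcal V_L$, which is isometric to the space of the vectors $w$. They are supported on a window $I$ of $T$ delays. Let $\mathcal V$ be the closed span of all translates of $\mathcal V_L$. Denote the orthogonal projectors on these spaces by $\Pi_L$ and $\Pi_\infty$.

Only $P(L+2Q)$ translates of the rows of the channel can meet $I$. The restriction of $\mathcal V$ to $I$ therefore contains $\mathcal V_L$ with codimension at most $2PQ$. The compression of $\Pi_\infty-\Pi_L$ to $I$ is a positive contraction. It vanishes on $\mathcal V_L$, and its range lies in that restriction. Hence its trace is at most $2PQ$.

For each offset $o\in\{0,\dots,T-1\}$, tile the delays by the windows $I+o+mT$, $m\in\mathbb Z$. Let $\Pi^o$ be the projector on the orthogonal sum of the corresponding translates of $\mathcal V_L$. By translation invariance, for each coordinate vector $e_i$, the mean over $o$ of $\|(\Pi_\infty-\Pi^o)e_i\|^2$ is at most $2PQ/T$.

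Take a unit response $v$, of any length, with $\phi=f(v)\ge f^*-\varepsilon/4$. Put $y=\kappa v^3$ and $\psi=\phi-\varepsilon/8$. Then $\|y\|_1\le1$ and $\|\Pi_\infty y\|\ge\langle y,v\rangle=\phi$. By convexity, the mean of $\|(\Pi_\infty-\Pi^o)y\|^2$ is also at most $2PQ/T$. At least $T/2$ offsets thus satisfy

$$\|\Pi^oy\|^2\ge\phi^2-4PQ/T\ge\phi\psi.\tag{27}$$

Fix such an offset. Let $\phi_m$ be the contribution of the $m$th window to $f(v)$. Let $\rho_m$ be the norm of the projection of $y$ on the $m$th translate of $\mathcal V_L$. As $\sum_m\phi_m=\phi$, (27) gives a window with $\rho_m^2\ge\psi\phi_m>0$.

Let $u$ be the normalized projection for that window. Hölder's inequality gives $\rho_m=\langle y,u\rangle\le\phi_m^{3/4}f(u)^{1/4}$, so that $\phi_mf(u)\ge\psi^2$. Since $\phi_m\le\phi$ and $f(u)\le1$, we obtain

$$f(u)\ge\psi^2/\phi\ge f^*-\varepsilon/2,\qquad\rho_m^2\ge\psi^3.$$

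Translate each of these vectors back to $I$. We get $r\ge T/2$ unit vectors of the form $\Pi_Ly'/\|\Pi_Ly'\|$, where the $y'$ are distinct translates of $y$. Young's convolution inequality gives $\sum_{y'}\langle y',x\rangle^2\le\|y\|_1^2\|x\|^2$ for every $x$. Hence (6) holds with $\lambda=f^*-\varepsilon/2$ and $b=\psi^{-3}\le8/\varepsilon^3$.

For $L\ge L_0$, we then have $\gamma\ge\lambda\log(T/2b)/\log(NT)\ge f^*-3\varepsilon/4$. Theorem 1(a), applied with $\varepsilon/4$, completes the proof. ∎

*Proof of Theorem 3.* Put $\varepsilon'=\varepsilon/C_0$, where we may assume $C_0\ge1$. We have $\sum_i(1-\|a_i\|^2)=n-d=PQ$. Take a source with $|\kappa_q|=1$. At least $T/2$ of its delays satisfy $1-\|a_i\|^2\le2PQ/T\le\varepsilon'/4$. The corresponding vectors $a_i/\|a_i\|$ satisfy (6) with $b=2$ and $\lambda=1-\varepsilon'/2$. Thus $\gamma\ge1-\varepsilon'$ for $L\ge L_0$, and Theorem 1(b) applies. ∎

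*Proof of Theorem 4.* Theorem 3 covers the first output. Suppose that $p$ distinct sources have been extracted, each with interference at most $\varepsilon_p=\nu^2$.

Each response then differs from a signed coordinate vector by a vector of squared norm at most $2\nu^2$. The matrix with columns $c_{m,t}$ is therefore the sum of two matrices. The first consists of the $pT$ columns $\pm a_i$ of the extracted sources and of zero columns. The second has squared column norms at most $2\nu^2$ and squared Frobenius norm at most $2pT\nu^2$.

By Weyl's inequality, Step 2) removes at most $pT+2pT\nu$ dimensions. The projected columns $a_i'$ of the extracted sources satisfy $\|a_i'\|^2\le2\nu+4\nu^2\le6\nu$. The sum of all $\|a_i'\|^2$ is the remaining dimension. Hence

$$\sum_{i\text{ not extracted}}(1-\|a_i'\|^2)\le PQ+8PT\nu.$$

Let $\kappa'\ge\kappa_0$ be the largest absolute kurtosis of a remaining source. At least $T/2$ of its delays have $1-\|a_i'\|^2\le2PQ/T+16P\nu$. If $C_1$ is large enough, Theorem 1(a), applied to the $a_i'$, gives

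$$|f(w)|\ge\kappa'-32P\nu-\kappa_0\varepsilon_{p+1}/2$$

with probability at least $1-2^{-K}$. On the other hand,

$$|f(w)|\le6\nu+\kappa'\max_{i\text{ not extracted}}\langle a_i,w\rangle^2.$$

By the choice of $\nu$, this maximum is at least $1-\varepsilon_{p+1}$. The theorem follows by induction on $p$. ∎

## IV. CONCLUSION

With exact statistics and a long random initial filter, condition (2) is not needed. For same-sign kurtoses, the fast fixed-point iteration approaches the global optimum of every full-rank FIR mixture with high probability, even when sources outnumber sensors. For square mixtures, it extracts one innovation whatever the signs and wherever the channel zeros lie. The required length is linear in the channel order and does not depend on the conditioning of the channel.

These results are asymptotic. The thresholds $n_0$ and $L_0$ and the constant $C_1$ given by our proof are far beyond practical sizes, and we report no experiments. Realistic thresholds, finite-sample bounds, and global optimality with mixed signs when $N>P$ remain open.

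## APPENDIX A
## PERTURBED ORBITS

We prove Lemma 1. In case (a), part (i) is a perturbed form of the monotonicity property of [7], [9]. For a unit vector $u$, let $\rho=\|F_U(u)\|\ge f_U(u)$ and $u'=F_U(u)/\rho$. Hölder's inequality gives

$$\rho=\langle F_U(u),u'\rangle\le f_U(u)^{3/4}f_U(u')^{1/4},$$

so that $f_U(u')\ge f_U(u)$. Since $f_U$ is 4-Lipschitz on the unit ball, $f_U(u_{k+1})\ge f_U(u_k)-8\epsilon_k/f_U(u_k)$. Summation gives the bound on $f_U(u_k)$.

In case (b), put $\nu=\max(\delta,1-g_U(u_0))=O(\delta)$. By (9), some $l\in U$ has $\|a_l\|^2\ge\langle a_l,u_0\rangle^2\ge1-\nu$. Suppose that $\langle a_l,u_k\rangle^2\ge1-2\nu$. The other entries of $M_Uu_k$ then have total squared norm at most $2\nu$. Hence

$$h_{k+1}/\|h_k\|^3=\sigma_l\langle a_l,u_k\rangle^3a_l+O(\nu).$$

It follows that $\langle a_l,u_{k+1}\rangle^2\ge(1-\nu)(1-O(\nu^2))\ge1-2\nu$. By induction, $|f_U(u_k)|\ge(1-2\nu)^2-4\nu^2=1-4\nu$ for all $k$.

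In both cases, the bound on $\|h_{k+1}\|$ follows from $\|F_U(u_k)\|\ge|f_U(u_k)|$.

For part (ii), we have $|f_U(u)|\le\rho\le\lambda_U$, which gives $u'=\pm u+O(\sqrt\delta)$. Since $J$ is symmetric, $\langle J\xi,u\rangle=\langle\xi,u'\rangle=O(\sqrt\delta)$. Moreover,

$$2g_U(u)+12t^2\sum_{l\in U}\langle a_l,u\rangle^2\langle a_l,\xi\rangle^2\le g_U(u+t\xi)+g_U(u-t\xi)\le2\lambda_U(1+t^2)^2.$$

With $t^4=\delta$, the sum on the left is at most $\lambda_U/3+O(\sqrt\delta)$. The Cauchy–Schwarz inequality gives $|\langle J\xi,\xi'\rangle|\le1/3+O(\sqrt\delta)$ for all unit $\xi'\perp u$. Both remaining claims follow. ∎

## APPENDIX B
## PROBABILITY OF GOOD INITIAL POINTS

We prove Lemma 2 with three standard facts on Gaussian vectors [15], stated for our scaling.

- A 1-Lipschitz function of $\omega$ exceeds its mean by $t$ with probability at most $n^{-t^2}$.
- The distance from $\omega$ to a set of probability at least $1/2$ exceeds $t$ with probability at most $n^{-t^2}$.
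- Increasing all increment variances of a centered Gaussian family does not decrease its expected maximum (Sudakov–Fernique).

*Condition (G1).* The number $\|h^{V_i}\|$ is the distance from $\omega$ to $\{x:\|M_{V_i}x\|_\infty\le\eta\}$. This set has probability at least $1-2|V_i|n^{-\eta^2}\ge1/2$. The distance thus exceeds $\tau_i+\delta^2/2$ with probability at most $i^{-1}n^{-\delta^4/4}$. The sum over $i$ is at most $(1+\log n)n^{-\delta^4/4}$.

*Condition (G2).* Consider

$$\varphi_j(\omega)=\Big[\sum_l\overline W_{jl}\,(|\langle a_l,\omega\rangle|-\eta)_+^2\Big]^{1/2},$$

where the sum is over the indices $l\ne j$ not adjacent to $j$. This function is $\sqrt\theta$-Lipschitz, and $E\varphi_j^2\le2Kn^{-\eta^2}\le\theta/4$. With probability at least $1-n^{-3}$, we have $\varphi_j\le2.5\sqrt\theta$ for all $j$. The bound $\varphi_j\le3\sqrt\theta$ suffices for (G2).

*Condition (G3).* Choose $i_*n^{-o(1)}$ indices $i\le i_*$ at mutual distances greater than $2R+1$, and fix a maximizer for each. By (13), the inner product of two of these maximizers is at most $\sqrt\theta/\Gamma^2$ in absolute value. Comparison with independent variables shows that the expected maximum of their inner products with $\omega$ is at least $\tau_*-o(1)$. This maximum is 1-Lipschitz. It is thus at least $\tau_*-\delta^2/2$, except with probability at most $n^{-\delta^4/16}$.

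*Condition (G4).* Fix all its parameters. Define an auxiliary orbit by

$$\tilde v_0=M\omega,\qquad\tilde v_{m+1}=\Pi\sigma\operatorname{clip}_{\mu_m}(\tilde v_m)^3.$$

The vector $\tilde v_k$ is an odd function of $\omega$, with Euclidean Lipschitz constant at most $D=\prod_{m<k}3\mu_m^2$.

Clip its entries in $U$ at $s$, and project the result on the symmetric convex set $\{y:\sum_lW_{jl}y_l^4\le t^2\}$. Both operations are odd and 1-Lipschitz. On this set, the odd function $y\mapsto(\Pi\sigma y^3)_j$ has a gradient of norm at most $3t$.

The composed function of $\omega$ therefore has mean zero and Lipschitz constant at most $3tD$. Its modulus exceeds $6tD$ with probability at most $2n^{-4}$. When the premises of (G4) hold, it equals the quantity to be bounded there. There are $n^{1+o(1)}$ sets $U$, $n$ indices $j$, and $e^{O(K^3)}=n^{o(1)}$ choices of the other parameters, so that a union bound applies.

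In each case we have bounded Lipschitz functions with a margin of at least $\delta^2/2$ times their Lipschitz constants. The four conditions thus persist within distance $1/\log n$. The total failure probability is at most $n^{-c}$, for some $c>0$ depending on $\delta$. By (5), this is less than $2^{-K-1}$. ∎

## APPENDIX C
## GRADIENT WITH RESPECT TO THE INITIAL POINT

We prove Lemma 4. The cell $U$ of $j$ leads at time $K$, by (17). By Lemma 3, Lemma 1(i) and (12), we have $\|h_k\|\ge m_k/C$ and $|f_U(u_k)|\ge\lambda_U-O(\delta)$ for all $k\le K$. Let $J_k$ be the matrix of Lemma 1(ii) at $u_k$.

Let $\xi_k$ be the derivative of $w_k$ along a unit vector $\xi_0$. Define its local version $\tilde\xi_k$ by $\tilde\xi_0=\xi_0$ and

$$\tilde\xi_{k+1}=3\sum_{l\in U}\sigma_lv_{k,l}^2\langle a_l,\xi_k\rangle a_l.$$

The vector $\xi_{k+1}$ is the same sum taken over all $l$. By (21), $\|\xi_k\|$ and $\|\tilde\xi_k\|$ are at most $C^{k+1}m_k$. The Cauchy–Schwarz inequality, (24) and (8) then give

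$$\|M_U(\xi_k-\tilde\xi_k)\|_\infty\le\eta_km_k.\tag{28}$$

With $p=M_Uh_k$, and with $v_k$ and $\sigma$ restricted to $U$, we have

$$\tilde\xi_{k+1}-F_U'(h_k)\tilde\xi_k=3M_U^T\sigma\left[(v_k^2-p^2)M_U\xi_k+p^2M_U(\xi_k-\tilde\xi_k)\right].$$

By (17) and (28), this vector has norm at most $C^{k+1}\eta_km_k^3$. Put $z_k=3^{-k}\|h_0\|\tilde\xi_k/\|h_k\|$, so that $\|z_k\|\le C^{k+1}$. Using (14), we obtain

$$\|z_{k+1}-J_kz_k\|\le C^{k+1}\eta_k,\qquad\|J_ku_k-u_{k+1}\|\le C\eta_k.$$

Write $z_k=\alpha_ku_k+z_k^\perp$, with $z_k^\perp\perp u_k$. Lemma 1(ii) gives

$$\|z_{k+1}^\perp\|\le\tfrac12\|z_k^\perp\|+C^{k+1}\eta_k,\qquad|\alpha_{k+1}-\alpha_k|\le O(\sqrt\delta)\|z_k^\perp\|+C^{k+1}\eta_k.$$

By (8), $\sum_k\|z_k^\perp\|=O(1)$ and $\|z_K^\perp\|=O(\delta)$. Hence $z_K=\langle\xi_0,u_0\rangle u_K+O(\sqrt\delta)$.

Finally, (17), (28) and $|v_{K,j}|\ge2\zeta m_K$ yield

$$3^{-K}\,\frac{\langle a_j,\xi_K\rangle}{v_{K,j}}=\frac{\langle\xi_0,u_0\rangle}{\|h_0\|}+O(\sqrt\delta),$$

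uniformly in $\xi_0$. This is the claim. ∎
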